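\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Doubling Strategies with Finite Moments: The Critical Exponent of Admissibility in One-Factor Incomplete Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For utilities on the whole real line, doubling strategies are often excluded by a moment condition. Liu and Shen (2024) use the condition $\E\int_0^T|\pi_t|^p\dd t<\infty$, $p>2$, to solve the PSAHARA portfolio problem with deterministic coefficients. We determine how far this condition extends to stochastic volatility. The market has one factor, a risk premium proportional to the variance, and coefficients with regular behavior at high volatility. If an explicit integral diverges, every $p\ge2$ excludes arbitrage. If it converges, we give a formula for a critical exponent: larger $p\ge 2$ exclude arbitrage, while smaller $p$ admit an explicit portfolio that turns $0$ into $1$ almost surely, on any horizon. For lognormal volatility with correlation $\rho\in(-1,1)$, an equivalent local martingale measure exists, yet the condition admits arbitrage if and only if $\rho<-\sqrt{1-1/p}$. In the Heston model it never does. For general Brownian markets, we find the sharp tail condition on the Sharpe ratio under which a moment of the maximal loss excludes arbitrage. Finally, raising the exponent has a cost: for $p\ge3$, a non-concave PSAHARA utility with strictly concave outer pieces has no optimal portfolio even in the Black--Scholes market.
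\end{abstract}

\section{Introduction}

A fund manager who trades continuously can obtain a sure profit by raising the stakes after each loss; see \citet{HK79}. Every portfolio problem therefore needs an admissibility rule. The two classical rules are a lower bound on wealth and a moment condition on the position; see \citet{DH88}. For the SAHARA utility of \citet{CPV11}, the optimal wealth is unbounded below, so the first rule removes the optimum. In their study of piecewise SAHARA (PSAHARA) utilities in incomplete markets, \citet{LS24} accordingly propose the condition
\begin{equation}\label{eq:LS}
\E\Big[\int_0^T|\pi_t|^p\,\dd t\Big]<\infty,\qquad p=2+\varepsilon,
\end{equation}
where $\pi$ is the amount invested in risky assets. They derive the budget constraint from it by H\"older's inequality. Their coefficients are deterministic, so their pricing kernels have all moments.

When the incompleteness comes from stochastic volatility, these moments may be infinite and H\"older's inequality is of no use. This leaves open whether the rule itself fails. We answer the question in four steps.

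First, we construct doubling strategies that satisfy \eqref{eq:LS} (Theorem \ref{thm:doubling}). The setting is a one-factor market whose risk premium is proportional to the variance, under Assumptions \ref{a:factor}--\ref{a:growth}. The construction works when an integral of Osgood type converges and $p$ is below an explicit critical exponent. A second explicit exponent governs moments of the maximal loss. Below that one, even the largest position of the strategy has a finite $p$th moment.

Second, we prove that both exponents and the integral condition are sharp (Theorem \ref{thm:NA}). Neither exponent exceeds $1/(1-\rho^2)$, where $\rho$ is the correlation between the stock and its volatility. The only case we leave undecided is the critical exponent itself, when it is strictly below this bound.

Third, we examine two ways to protect a moment rule. One is to restrict the tail of the Sharpe ratio. For moments of the maximal loss, we find the exact restriction needed over the class of all Brownian markets (Theorem \ref{thm:tail}). The other is to raise $p$. For non-concave PSAHARA utilities in the Black--Scholes market, this removes the optimum as soon as $p\ge3$ (Proposition \ref{prop:three}).

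Fourth, we apply the results to standard models (Theorem \ref{thm:models}). With the above risk premium, the Scott, Hull--White and GARCH diffusion models contain a square-integrable doubling strategy exactly when $\rho<-1/\sqrt2$. The Heston model never contains one.

The closest earlier work concerns moments of pricing kernels. \citet{S96} shows that a signed martingale measure with square-integrable density exists exactly when the constant $1$ lies outside the $L^2$-closure of the trading gains. \citet{H04} and \citet{CK08} study kernels of minimal moment under stochastic volatility, where that moment can explode at a finite horizon. Such results detect when a sure profit can be \emph{approximated}. We decide when a single integrable strategy \emph{attains} it. The Heston model shows that these questions have different answers.

The number $1/(1-\rho^2)$ is familiar. The power transformation of \citet{Z01} and the formulas of \citet{H04} change form there, and it is the critical moment of the stock under negatively correlated lognormal volatility \citep{J04,LM07}. Our Lemma \ref{lem:ito} is the usual computation behind that transformation. The link between strict local martingales and explosion of volatility under an auxiliary drift goes back to \citet{Sin98}.

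Absence of doubling is also a uniqueness statement for a linear backward SDE. \citet{BHT18} prove uniqueness under weak integrability for bounded Lipschitz coefficients by subdividing time, and \citet{BEH15} allow random coefficients with exponential moments. Our Lemma \ref{lem:osgood} is an iteration of the kind used by \citet{Y95}. To our knowledge, the doubling strategies below, the critical exponents and the sharpness of the two integral tests are new.

Section \ref{sec:example} presents a motivating example and Section \ref{sec:model} the model. Section \ref{sec:main} contains the main theorems and the construction. Section \ref{sec:remedies} analyzes the two remedies, and Section \ref{sec:app} returns to the example. The remaining proofs are in Appendix \ref{app}.

\section{A Motivating Example with Stochastic Volatility}\label{sec:example}

A manager has a SAHARA utility $\hat U$, with $\hat U'(x)=(x+\sqrt{\beta^2+x^2})^{-\alpha}$ and $\alpha,\beta>0$. Under a ``2--20'' contract with benchmark $\bar x$, the utility of the terminal fund value $x$ is
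\begin{equation}\label{eq:220}
U(x)=\hat U\big(0.02\,x+0.2\,(x-\bar x)^+\big).
\end{equation}
This is the leading example of \citet{LS24}. We keep the manager and change the market. The discounted stock price $S$ and its variance $v$ follow the Scott model
\begin{equation}\label{eq:scott}
\frac{\dd S_t}{S_t}=\lambda v_t\,\dd t+\sqrt{v_t}\,\dd W_t,\qquad
\dd\log v_t=\kappa(\log\bar v-\log v_t)\,\dd t+\eta\,\dd B_t .
\end{equation}
Here $\lambda,\kappa,\bar v,\eta>0$, and the Brownian motions $W$ and $B$ have correlation $\rho\in(-1,1)$.

This market has an equivalent local martingale measure, and $\sup_t v_t$ has all moments. Nevertheless, if $\rho=-0.8$, condition \eqref{eq:LS} lets the manager reach any prescribed fund value with certainty whenever $\varepsilon<7/9$. For $\varepsilon\ge7/9$ it admits no arbitrage. The value $7/9$ does not depend on $\lambda,\kappa,\bar v,\eta$ or $T$.

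\section{Model Setting}\label{sec:model}

\subsection{Market Model}

Fix $T>0$. Let $\{\F_t\}$ be the augmented filtration of two independent Brownian motions $B$ and $B^\perp$. For $\rho\in[-1,1]$, put $W=\rho B+\sqrt{1-\rho^2}B^\perp$. All amounts are discounted. The stock satisfies
\[
\dd S_t=S_t\sigma_t(\dd W_t+\theta_t\dd t),\qquad \theta_t=\lambda\sigma_t,
\]
with a constant $\lambda>0$. We write $A_t=\int_0^t\theta_s^2\dd s$.

\begin{assumption}\label{a:factor}
We have $\theta_t=\Theta(Y_t)$, where $Y$ is a continuous process on $[0,T]$, adapted to $B$, with values in an interval $J$ that is unbounded above, and
\begin{equation}\label{eq:Y}
\dd Y_t=b(Y_t)\,\dd t+\Theta(Y_t)\,\dd B_t,\qquad Y_0\in\operatorname{int}J .
\end{equation}
The functions $b$ and $\Theta$ are continuous on $J$, and $\Theta$ is nondecreasing and positive on $\operatorname{int}J$. The limit
$\ell:=-\lim_{y\to\infty}b(y)/\Theta(y)^2$ exists in $[0,\infty)$.
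\end{assumption}

\begin{assumption}\label{a:growth}
The limit $\gamma:=\lim_{y\to\infty}y^{-1}\log\Theta(y)^2$ exists in $[0,\infty)$.
\end{assumption}

The diffusion coefficient in \eqref{eq:Y} is a normalization. If $v=\sigma^2$ has diffusion coefficient $a(v)$, one takes $Y=\lambda\int^v\sqrt u\,a(u)^{-1}\dd u$. The number $\ell$ measures mean reversion at high volatility. The integral that governs our results is
\[
\mathcal I:=\int_{Y_0}^\infty\frac{\dd y}{\Theta(y)^2}.
\]

\begin{remark}\label{rmk:elmm}
If $|\rho|<1$, an equivalent local martingale measure exists. Indeed, conditioning on $B$ shows that the stochastic exponential of $-(1-\rho^2)^{-1/2}\int\theta\,\dd B^\perp$ has mean one. Under the measure it defines, $W+\int\theta\,\dd t$ is a Brownian motion.
\end{remark}

\subsection{Admissible Sets and PSAHARA Utility}

A portfolio is a progressively measurable process $\pi$ with $\int_0^T\pi_t^2\dd t<\infty$ a.s. Its wealth satisfies
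\[
\dd X_t=\pi_t\sigma_t(\dd W_t+\theta_t\dd t),\qquad X_0\in\R .
\]
With the pricing kernel $\xi_t=\exp(-\int_0^t\theta_s\dd W_s-A_t/2)$, the product $\xi X$ is a local martingale.

\begin{definition}
A portfolio is an \emph{arbitrage} if $X_0=0$ gives $X_T\ge0$ a.s.\ and $\p(X_T>0)>0$. It is a \emph{doubling strategy} if $X_0=0$ gives $X_T=1$ a.s. We consider the admissible sets
\[
\V_p=\Big\{\pi:\E\int_0^T|\pi_t|^p\dd t<\infty\Big\}\quad(p\ge2),\qquad
\LL_p=\Big\{\pi:\sup_{t\le T}(X_t-X_0)^-\in L^p\Big\}\quad(p>1).
\]
\end{definition}

The set $\V_p$ is condition \eqref{eq:LS}. The set $\LL_p$ restricts only the maximal loss.

\begin{definition}\label{def:U}
A continuous function $U:\R\to\R$ is a \emph{PSAHARA utility} if $\R$ splits into finitely many intervals, on the $i$th of which
\[
U'(x)=s_i\Big(x-d_i+\sqrt{\beta_i^2+(x-d_i)^2}\Big)^{-\alpha_i},\qquad s_i,\beta_i>0,\quad \alpha_i\ge0,\quad d_i\in\R .
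\]
Throughout, we require $\alpha_i>0$ on the unbounded intervals.
\end{definition}

The manager's problem is
\begin{equation}\label{eq:problem}
\sup_{\pi\in\V_p}\E[U(X_T)],
\end{equation}
where the expectation is $-\infty$ if $U(X_T)^-$ is not integrable. If $\V_p$ contains a doubling strategy, it contains all its multiples. The value of \eqref{eq:problem} is then $\sup U$ for every $X_0$.

\section{A Unified Formula for the Critical Exponent}\label{sec:main}

\subsection{Doubling Strategies and Absence of Arbitrage}

For $c\ge0$, define $q_*(c),p_*(c)\in[1,\infty]$ by
\begin{equation}\label{eq:crit}
q_*(c):=\sup_{k\ge c}\frac{k^2+2\ell k}{(1-\rho k)^2},\qquad \frac1{p_*(c)}+\frac1{q_*(c)}=1 .
\end{equation}
A zero denominator gives the value $\infty$. Letting $k\to\infty$ shows that $q_*(c)\ge\rho^{-2}$, that is, $p_*(c)\le1/(1-\rho^2)$.

\begin{theorem}\label{thm:doubling}
Suppose that Assumption \ref{a:factor} holds and $\mathcal I<\infty$.
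\begin{enumerate}
\item[(1)] If $1<p<p_*(0)$, there is a doubling strategy with
\begin{equation}\label{eq:strong}
\sup_{t\le T}|\pi_t|+\sup_{t\le T}|X_t|+\Big(\int_0^T\pi_t^2\sigma_t^2\dd t\Big)^{1/2}+\int_0^T|\pi_t\sigma_t\theta_t|\dd t\ \in L^p .
\end{equation}
\item[(2)] If Assumption \ref{a:growth} also holds and $2\le p<p_*(\gamma)$, then $\V_p$ contains a doubling strategy.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:NA}
Suppose that Assumption \ref{a:factor} holds. Let either $\mathcal A=\LL_p$ with $p>1$ and $c=0$, or, under Assumption \ref{a:growth}, $\mathcal A=\V_p$ with $p\ge2$ and $c=\gamma$. Assume one of the following:
\[
\text{\rm(a)}\ \ p>p_*(c);\qquad\quad \text{\rm(b)}\ \ \mathcal I=\infty;\qquad\quad \text{\rm(c)}\ \ p(1-\rho^2)\ge1 .
\]
Then, for every $\pi\in\mathcal A$ and $X_0\in\R$, $X_T\ge0$ a.s.\ implies that $X_t\ge0$ for all $t$ a.s. Moreover, $\mathcal A$ contains no arbitrage.
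\end{theorem}

The supremum in \eqref{eq:crit} is elementary, because the ratio has derivative $2[\ell+(1+\rho\ell)k]/(1-\rho k)^3$. We obtain
\begin{equation}\label{eq:closed}
p_*(0)=\begin{cases}
1,&\rho\ge0;\\[2pt]
1/(1-\rho^2),&\rho<0,\ \ell|\rho|\le1;\\[2pt]
\ell^2/(\ell^2+2\rho\ell+1),&\rho<0,\ \ell|\rho|>1 .
\end{cases}
\end{equation}
In the second case, $p_*(c)=p_*(0)$ for all $c$. In the third case, the supremum in \eqref{eq:crit} is attained at $\max\{c,k_*\}$, where $k_*=\ell/(\ell|\rho|-1)$.

Thus negative correlation is necessary for doubling in $\LL_p$. Mean reversion has no effect on the exponent until $\ell$ exceeds $1/|\rho|$, and the horizon has no effect at all.

\begin{remark}
The two theorems leave open only the case $\mathcal I<\infty$ and $p=p_*(c)<1/(1-\rho^2)$. Theorem \ref{thm:NA} concerns arbitrage. It does not assert that Problem \eqref{eq:problem} has a maximizer.
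\end{remark}

\subsection{Technical Discussions}

Both theorems come from the sign of one quadratic polynomial. For $p>1$, put $p'=p/(p-1)$ and
\[
F(k)=\tfrac12k^2-\tfrac12p'(1-\rho k)^2,\qquad Q(k)=F(k)+\ell k .
\]
We say that a process $G\ge0$ has \emph{rate} $\mu$ if $G-\int\mu G\,\dd t$ is a local martingale. The letter $C$ denotes a deterministic constant that may change from line to line.

\begin{lemma}\label{lem:ito}
Let $\dd D=H\theta(\dd W+\theta\dd t)$ and $\dd\Xi=g\,\dd t+k\theta\,\dd B$ be It\^o processes. Put $h=H/D$ on $\{D>0\}$ and $h=0$ elsewhere. Then $(D^+)^pe^{-\Xi}$ has rate
\begin{equation}\label{eq:rate}
\theta^2F(k)-g+\frac{p(p-1)}2\,\theta^2\Big(h+\frac{1-\rho k}{p-1}\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $(x^+)^p$ has an absolutely continuous derivative, so It\^o's formula applies. The drift vanishes on $\{D\le0\}$. On $\{D>0\}$ the rate is
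$\theta^2\big[ph+\tfrac12p(p-1)h^2-p\rho hk+\tfrac12k^2\big]-g$.
Completing the square in $h$ gives \eqref{eq:rate}.
\end{proof}

The idea of the construction is to place a barrier below $Y$ that rises so fast that $Y$ must meet it by time $T$. The manager invests a multiple of the shortfall $1-X_t$. This multiple diverges at the barrier and drives the shortfall to zero there. Lemma \ref{lem:ito} bounds the losses incurred on the way.

\begin{proof}[Proof of Theorem \ref{thm:doubling}]
Let $c=0$ or $c=\gamma$, and let $1<p<p_*(c)$.

\emph{Step 1: parameters.} We have $p'>q_*(c)\ge\rho^{-2}$. Hence $Q$ is negative on $[c,\infty)$ and has a negative leading coefficient. Put $c_1=0$ if $c=0$. Otherwise choose $c_1\in(0,c)$ such that $Q$ is still negative on $[c_1,\infty)$. There is then $\delta\in(0,1/p]$ with
\begin{equation}\label{eq:Qneg}
Q(k)\le-3\delta(1+k)^2\qquad\text{for all }k\ge c_1 .
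\end{equation}
Fix $y_0<Y_0$ in $\operatorname{int}J$. Since $\mathcal I<\infty$, we can choose $K>0$ with $\int_{y_0+KT/2}^\infty\Theta^{-2}\dd y<\delta T/2$.

\emph{Step 2: the barrier.} Define
\[
\Gamma_t=y_0+Kt+\delta A_t,\qquad z_t=Y_t-\Gamma_t,\qquad \tau=\inf\{t:z_t\le0\}.
\]
We claim that $\tau\le T$. Otherwise $\Gamma_t'\ge\delta\Theta(Y_t)^2\ge\delta\Theta(\Gamma_t)^2$ on $[0,T]$, which gives the contradiction
\[
\frac{\delta T}2\le\int_{\Gamma_{T/2}}^{\Gamma_T}\frac{\dd y}{\Theta(y)^2}<\frac{\delta T}2 .
\]

\emph{Step 3: the portfolio.} For $t<\tau$, put
\[
j_t=\frac1{e^{\delta z_t}-1},\qquad k_t=c_1+j_t,\qquad h_t=-\frac{1-\rho k_t}{p-1}.
\]
Let $M>0$ solve $\dd M=Mh\theta(\dd W+\theta\dd t)$ on $[0,\tau)$, with $M_0=1$. Define
\begin{equation}\label{eq:strategy}
\pi_t=\frac{\lambda(1-\rho k_t)}{p-1}\,M_t\quad(t<\tau),\qquad \pi_t=0\quad(t\ge\tau).
\end{equation}
Starting from $X_0=0$, the wealth is $X=1-M$ on $[0,\tau)$.

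\emph{Step 4: a supermartingale.} Let $\Xi=c_1Y+\delta^{-1}\log(1-e^{-\delta z})$ and
\[
G=M^pe^{-\Xi}=M^pe^{-c_1Y}(1+j)^{1/\delta}.
\]
The first two derivatives of $\delta^{-1}\log(1-e^{-\delta z})$ in $z$ are $j$ and $-\delta j(1+j)$. Hence $\dd\Xi=g\,\dd t+k\theta\,\dd B$ with
\[
g=kb-j(K+\delta\theta^2)-\tfrac12\delta j(1+j)\theta^2 .
\]
The square in \eqref{eq:rate} vanishes, so on $[0,\tau)$ the rate of $G$ is
\[
\theta^2Q(k)+\big[jK-k(b+\ell\theta^2)\big]+\tfrac12\delta\theta^2(3j+j^2).
\]
The last term is at most $\delta\theta^2(1+k)^2$. Before $\tau$ we have $Y\ge y_0$. By Assumption \ref{a:factor}, $K+|b+\ell\Theta^2|\le\delta\Theta^2+C_1$ on $[y_0,\infty)$ for some $C_1$. The bracket is therefore at most
\[
\delta\theta^2k+C_1k\le\delta\theta^2(k+k^2)+C_2,\qquad C_2:=\frac{C_1^2}{4\delta\,\Theta(y_0)^2}.
\]
By \eqref{eq:Qneg}, the rate of $G$ is at most $C_2-\delta\theta^2$.

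Let $\tau_n=\inf\{t:z_t\le1/n\}$, so that $\tau_n\uparrow\tau$. The process $N_t=G_te^{\delta A_t-C_2t}$, stopped at $\tau_n$, is a nonnegative local supermartingale, hence a supermartingale. The maximal inequality gives
\begin{equation}\label{eq:weak}
\p(N^*>x)\le N_0/x\quad(x>0),\qquad N^*:=\sup_{t<\tau}N_t .
\end{equation}

\emph{Step 5: the sure profit.} Since $1/\delta\ge p$, for $t<\tau$ we have
\begin{equation}\label{eq:bound}
M_t^p+|\pi_t|^p\le CM_t^p(1+j_t)^{1/\delta}=CG_te^{c_1Y_t}\le CN^*e^{c_1Y_t-\delta A_t}.
\end{equation}
The right-hand side is a.s.\ bounded in $t$. Thus $\pi$ has bounded paths and is a portfolio. As $t\uparrow\tau$ we have $j_t\to\infty$, so \eqref{eq:bound} forces $M_t\to0$. By continuity $X=1$ on $[\tau,T]$, and $\pi$ is a doubling strategy.

\emph{Step 6: integrability.} Let $c=0$. Use \eqref{eq:bound}, the identity $\sigma=\theta/\lambda$, and $\int_0^Te^{-aA_t}\theta_t^2\dd t\le1/a$ for $a>0$. They show that the random variable in \eqref{eq:strong} is at most $1+C(N^*)^{1/p}$. By \eqref{eq:weak}, it has all moments of order below $p$. Running the construction with an exponent strictly between $p$ and $p_*(0)$ proves (1). This also proves (2) when $\gamma=0$.

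Let $c=\gamma>0$. Since $c_1<\gamma$, we have $e^{c_1y}\le C\Theta(y)^2$ on $[y_0,\infty)$. So \eqref{eq:bound} gives $|\pi|^p\le CG\theta^2$ before $\tau$. By Step 4, the process
\[
e^{-C_2t}G_t+\delta\int_0^te^{-C_2s}G_s\theta_s^2\,\dd s,
\]
stopped at $\tau_n$, is a nonnegative supermartingale. Letting $n\to\infty$ gives $\E\int_0^\tau G_t\theta_t^2\dd t<\infty$, and hence $\pi\in\V_p$.
\end{proof}

\begin{remark}
For $c=0$ and far above the barrier, \eqref{eq:strategy} is close to $\pi_t=\lambda(1-X_t)/(p-1)$. For very negative wealth, this is the negative Merton ratio that \citet{LS24} find for a PSAHARA manager with $\alpha=p-1$ on the lowest piece. The doubling strategy multiplies this rule by the factor $1-\rho j_t$.
\end{remark}

\section{Analysis of Two Remedies}\label{sec:remedies}

\subsection{Restricting the Tail of the Sharpe Ratio}

In this subsection we drop the factor structure. A \emph{Brownian market} has finitely many stocks and the augmented filtration of a multidimensional Brownian motion $\mathbf W$. Wealth satisfies $\dd X=\boldsymbol\pi^\top\boldsymbol\sigma(\dd\mathbf W+\boldsymbol\theta\,\dd t)$, where $\boldsymbol\sigma$ and $\boldsymbol\theta$ are progressively measurable with a.s.\ bounded paths. The kernel $\xi$ is the stochastic exponential of $-\int\boldsymbol\theta^\top\dd\mathbf W$.

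\begin{theorem}\label{thm:tail}
Let $\vartheta:[0,\infty)\to(0,\infty)$ be nondecreasing and locally Lipschitz. Consider Brownian markets with
\begin{equation}\label{eq:tail}
\p\Big(\sup_{t\le T}|\boldsymbol\theta_t|>\vartheta(u)\Big)\le e^{-u}\qquad\text{for all }u\ge0 .
\end{equation}
\begin{enumerate}
\item[(1)] Suppose $\int_0^\infty\vartheta(u)^{-2}\dd u=\infty$. In every such market, $\xi X$ is a supermartingale whenever $\boldsymbol\pi\in\LL_p$ for some $p>1$ and $\E[\xi_TX_T^-]<\infty$. In particular, no $\LL_p$ contains an arbitrage.
\item[(2)] Suppose $\int_0^\infty\vartheta(u)^{-2}\dd u<\infty$. There is such a market with one stock and an equivalent local martingale measure which, for every $p\in(1,\infty)$, has a doubling strategy satisfying \eqref{eq:strong}.
\end{enumerate}
\end{theorem}

Over the class \eqref{eq:tail}, therefore, either every moment of order above one suffices or none does. For $\vartheta(u)=\sqrt{1+u}\,\log^a(e+u)$ with $a\ge0$, the first alternative holds exactly when $a\le1/2$.

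\subsection{Raising the Exponent}

By Theorem \ref{thm:NA}, a large $p$ removes all arbitrage when $|\rho|<1$. The next observation shows the price of this choice. It rests on the well-known singularity of the hedge of a digital option at maturity.

\begin{proposition}\label{prop:three}
Let $\sigma,\theta>0$ be constant, let $U$ be a non-concave utility as in Definition \ref{def:U}, and let $p\ge2$. For every $X_0$, Problem \eqref{eq:problem} has a maximizer if and only if $p<3$.
\end{proposition}

In particular, the unspecified $\varepsilon$ in \citet{LS24} must be smaller than $1$ for such utilities.

\section{Application: The Motivating Example Revisited}\label{sec:app}

Table \ref{tab} writes five variance models in the form \eqref{eq:Y}. All of $\kappa,\bar v,\eta,v_0$ are positive. The power model has $\frac12<\nu<\frac32$, and $\nu=1$ is the GARCH diffusion. These standard equations have non-exploding strong solutions.

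\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|c|c|c|}
\hline
Model&$\dd v$&$Y$&$\ell$&$\gamma$&$\mathcal I$\\ \hline
Heston&$\kappa(\bar v-v)\dd t+\eta\sqrt v\,\dd B$&$\lambda v/\eta$&$\frac{\kappa}{\lambda\eta}$&$0$&$\infty$\\
Scott&see \eqref{eq:scott}&$2\lambda\sqrt v/\eta$&$0$&$0$&finite\\
Hull--White&$\kappa v\,\dd t+\eta v\,\dd B$&$2\lambda\sqrt v/\eta$&$0$&$0$&finite\\
Power&$\kappa(\bar v-v)\dd t+\eta v^\nu\dd B$&$\frac{\lambda v^{3/2-\nu}}{\eta(3/2-\nu)}$&$0$&$0$&finite\\
$3/2$&$\kappa v(\bar v-v)\dd t+\eta v^{3/2}\dd B$&$\frac\lambda\eta\log v$&$\frac{2\kappa+\eta^2}{2\lambda\eta}$&$\frac\eta\lambda$&finite\\ \hline
\end{tabular}
\caption{Variance models with risk premium $\lambda v$.}\label{tab}
\end{table}

\begin{theorem}\label{thm:models}
Let $p\ge2$ and $|\rho|<1$, and let the risk premium be $\lambda v$.
\begin{enumerate}
\item[(1)] In the Heston model, $\V_p$ contains no arbitrage.
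\item[(2)] In the Scott, Hull--White and power models, $\V_p$ contains an arbitrage if and only if
\[
\rho<-\sqrt{1-1/p}.
\]
In that case it contains a doubling strategy satisfying \eqref{eq:strong}, and the value of Problem \eqref{eq:problem} is $\sup U$.
\item[(3)] In the $3/2$ model with $\rho<0$, $\V_p$ contains a doubling strategy if $p'>q_*$ and no arbitrage if $p'<q_*$, where
\[
q_*=\begin{cases}
\rho^{-2},&\ell|\rho|\le1;\\
\ell^2/(2\ell|\rho|-1),&\ell|\rho|>1,\ \gamma\le k_*;\\
2(\kappa+\eta^2)/(\lambda-\rho\eta)^2,&\ell|\rho|>1,\ \gamma>k_* .
\end{cases}
\]
\end{enumerate}
\end{theorem}

For $\rho=-0.8$, part (2) gives the critical exponent $25/9=2+7/9$ announced in Section \ref{sec:example}. For $\rho\le-\sqrt{2/3}$, no choice of $\varepsilon$ serves the manager \eqref{eq:220} in both the Scott and the Black--Scholes markets. Every $\varepsilon<1$ admits a doubling strategy in the former, and every $\varepsilon\ge1$ removes the optimum in the latter.

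The exponents for $\LL_p$ and $\V_p$ can differ. In the $3/2$ model with $\kappa=20$, $\eta=8$, $\lambda=2$ and $\rho=-0.9$, we get $p_*(0)\approx1.85$ and $p_*(\gamma)\approx2.02$. There $\LL_2$ contains no arbitrage, while $\V_2$ contains a doubling strategy.

\appendix
\section{Proofs}\label{app}

We write $\E_s$ and $\p_s$ for conditioning on $\F_s$, and set $\inf\emptyset=\infty$. We use repeatedly that a nonnegative local submartingale dominated by a martingale on $[0,T]$ is a submartingale.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,Y_0]$ and $\chi(y)=y-Y_0-1$ for $y\ge Y_0+2$. On each set $\{\chi\le n\}\cap J$, the functions $\Theta$, $b\chi'$, $\chi'$ and $\chi''$ are bounded.

\subsection{Two Lemmas}

\begin{lemma}\label{lem:osgood}
Let $f:[0,T]\to[0,\infty)$ satisfy $f(T)=0$. Let $K,a>0$, and let $r_n>0$ be nondecreasing with $\sum_n1/r_n=\infty$. If
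\[
f(s)\le e^{r_n(t-s)}\big(f(t)+Ke^{-an}\big)\qquad\text{for all }0\le s\le t\le T\text{ and }n\ge1,
\]
then $f\equiv0$.
\end{lemma}

\begin{proof}
Restricting $n$ to the multiples of a fixed integer preserves the divergence of the series, so we may assume $a\ge2$. If $f\le Ke^{-an}$ on $[t,T]$, then
\[
f\le2eKe^{-an}\le Ke^{-a(n-1)}\qquad\text{on }[(t-1/r_n)^+,T].
\]
Given $m$, choose $n$ with $\sum_{i=m+1}^n1/r_i\ge T$. Start at $t=T$ and iterate from $n$ down to $m+1$. This gives $f\le Ke^{-am}$ on $[0,T]$. Let $m\to\infty$.
\end{proof}

The next lemma converts the bound on the position into a weighted bound on the loss. It needs no moments of the volatility.

\begin{lemma}\label{lem:dom}
Let Assumptions \ref{a:factor}--\ref{a:growth} hold. Let $\pi\in\V_p$ with $p\ge2$, and suppose $X_T\ge0$. For each $k>\gamma$ there is a constant $C$ such that, a.s.,
\[
(X_s^-)^pe^{-k\chi(Y_s)}\le C\,\E_s\int_0^T|\pi_t|^p\dd t\qquad\text{for all }s\in[0,T].
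\]
\end{lemma}

\begin{proof}
Both sides are continuous in $s$, so we may fix $s$. The constants below do not depend on it. Put $a=(k-\gamma)/3$, $\chi_s=\chi(Y_s)$ and
\[
\Lambda_t=a\chi(Y_t)+\tfrac14a^2(A_t-A_s)\ge0,\qquad t\ge s .
\]
When $Y$ is large, $e^{-\Lambda}$ has rate $a^2\theta^2/4-ab$, which is nonnegative because $\ell\ge0$. Elsewhere its rate is bounded. Hence $e^{C_0t-\Lambda_t}$ is a bounded submartingale on $[s,T]$ for some $C_0\geq0$.

Let $\tau=\inf\{t\in[s,T]:\Lambda_t\ge\Lambda_s+C_0T+\log2\}$. Optional stopping gives
$e^{-\Lambda_s}\le\frac12e^{-\Lambda_s}+e^{C_0T}\p_s(\tau>T)$, so
\begin{equation}\label{eq:stay}
\p_s(\tau>T)\ge\tfrac12e^{-C_0T}e^{-a\chi_s}.
\end{equation}
On $[s,\tau\wedge T]$ we have $\chi(Y_t)\le\chi_s+C$ and $A_t-A_s\le C(1+\chi_s)$. By Assumption \ref{a:growth}, also $\theta_t^2\le Ce^{(\gamma+a)\chi_s}$ there.

Now $\lambda\,\dd X=\pi\theta\,\dd W+\pi\,\dd A$. The Burkholder--Davis--Gundy inequality and H\"older's inequality for the measure $\dd A$ give, since $p\ge2$,
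\[
\E_s|X_{\tau\wedge T}-X_s|^p\le C(1+\chi_s)^{p-1}\,\E_s\int_s^{\tau\wedge T}|\pi_t|^p\theta_t^2\dd t
\le Ce^{(\gamma+2a)\chi_s}\,\E_s\int_0^T|\pi_t|^p\dd t .
\]
Because $X_T\ge0$, the left-hand side is at least $(X_s^-)^p\,\p_s(\tau>T)$. Combining this with \eqref{eq:stay} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:NA}}

Let $\pi\in\mathcal A$ and $X_T\ge0$. Then
\begin{equation}\label{eq:dom}
G^{(k)}:=(X^-)^pe^{-k\chi(Y)}\quad\text{is dominated by a martingale on $[0,T]$, for every }k>c .
\end{equation}
For $\V_p$ this is Lemma \ref{lem:dom}. For $\LL_p$, use the martingale $\E_t[\sup_s(X_s^-)^p]$. By Lemma \ref{lem:ito} with $D=-X$, the rate of $G^{(k)}$ is at least
\begin{equation}\label{eq:lower}
\theta^2F(k\chi')-k\big(b\chi'+\tfrac12\theta^2\chi''\big).
\end{equation}

\emph{Case (a).} Here $p'<q_*(c)$, so $Q$ is positive somewhere on $[c,\infty)$. By continuity, $Q(k)>0$ for some $k>c$. For large $Y$, the bound \eqref{eq:lower} equals $\theta^2Q(k)-k(b+\ell\theta^2)$, which is nonnegative. Elsewhere it is bounded. By \eqref{eq:dom}, $e^{Ct}G^{(k)}_t$ is a nonnegative submartingale for large $C$. It vanishes at $T$, so it vanishes identically.

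\emph{Case (b).} Take $G=G^{(c+2)}$. Since $|b|\le C\Theta^2$ on $[Y_0,\infty)$, the bound \eqref{eq:lower} is at least $-C(1+\theta^2)$. On $\{\chi(Y)\le n\}$, $n\geq1$, it is therefore at least $-r_n$, where $r_n=C\,\Theta(Y_0+1+n)^2$. The condition $\mathcal I=\infty$ gives $\sum1/r_n=\infty$.

For $s\le t$, let $\tau=\inf\{u\ge s:\chi(Y_u)\ge n\}$. On $\{\tau\le t\}$ we have $G_\tau\le e^{-n}G_\tau^{(c+1)}$. By \eqref{eq:dom},
\[
\E G_s\le e^{r_n(t-s)}\,\E G_{t\wedge\tau}\le e^{r_n(t-s)}\big(\E G_t+Ke^{-n}\big),
\]
with $K$ independent of $s$, $t$ and $n$. Lemma \ref{lem:osgood} gives $G\equiv0$.

\emph{Case (c).} Here $p'\rho^2\le1$, so $F(k)\ge-p'|k|-p'/2$ for all real $k$. Fix $n\ge2$ and put $\phi=(n-\chi)^2$. There is $C_1\geq0$ such that
\begin{equation}\label{eq:phi}
\tfrac12\Theta^2\phi''+b\phi'-p'\Theta^2|\phi'|\ge-C_1\phi\qquad\text{on }\{\chi\le n\}\cap J .
\end{equation}
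Indeed, near the point where $\chi=n$ the left-hand side is positive, as $\phi''=2$ and $\phi'$ is small. On the rest of the set it is bounded, and $\phi$ is bounded away from zero.

For $L>0$, apply Lemma \ref{lem:ito} with $\Xi_t=-Le^{C_1t}\phi(Y_t)$. In this case
\[
k=-Le^{C_1t}\phi',\qquad g=-Le^{C_1t}\big(C_1\phi+b\phi'+\tfrac12\theta^2\phi''\big).
\]
By \eqref{eq:phi}, the rate of $(X^-)^pe^{-\Xi}$ on $\{\chi(Y)\le n\}$ is at least $-p'\theta^2/2\ge-C_2$, with $C_2$ independent of $L$.

Fix $s$, let $E=\{\chi(Y_s)<n\}$, and define $\tau$ as in Case (b). On $E$ and between $s$ and $\tau\wedge T$, the process $\Xi$ is bounded and $(X^-)^p$ is dominated by a martingale. On $E$ we also have $\Xi_\tau=0$ if $\tau\le T$. Since $X_T^-=0$, optional stopping yields
\[
\E\big[(X_s^-)^pe^{L\phi(Y_s)}\mathbf 1_E\big]\le e^{C_2T}\,\E\big[(X_\tau^-)^p\mathbf 1_{E\cap\{\tau\le T\}}\big]<\infty .
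\]
The right-hand side does not depend on $L$. Letting $L\to\infty$ gives $X_s^-=0$ on $E$. Now let $n\to\infty$.

In all three cases $X\ge0$, by path continuity. If also $X_0=0$, then $\xi X$ is a nonnegative local martingale starting at zero. Hence $X_T=0$, and $\pi$ is not an arbitrage. \qed

\subsection{Proof of Theorem \ref{thm:tail}}

(1) Put $V_t=-\xi_t^{-1}\E_t[\xi_TX_T^-]\le0$ and $D=V-X$. By martingale representation and It\^o's formula, $\dd D=\mathbf H^\top(\dd\mathbf W+\boldsymbol\theta\,\dd t)$ for some $\mathbf H$. Moreover $D_T=-X_T^+\le0$ and $\sup_tD_t^+\le\sup_tX_t^-\in L^p$.

Fix $p_1\in(1,p)$. Completing the square as in Lemma \ref{lem:ito}, we see that $(D^+)^{p_1}$ has rate at least $-p_1'|\boldsymbol\theta|^2/2$. Let $f(t)=\E(D_t^+)^{p_1}$ and $r_n=p_1'\vartheta(n)^2/2$. For $s\le t$, stop at
\[
\tau=\inf\Big\{u\ge s:\int_s^u\mathbf 1_{\{|\boldsymbol\theta_w|>\vartheta(n)\}}\dd w>0\Big\}.
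\]
By \eqref{eq:tail}, $\p(\tau<t)\le e^{-n}$. Optional stopping and H\"older's inequality give
\[
f(s)\le e^{r_n(t-s)}\Big(f(t)+\E\big[\sup_u(D_u^+)^{p_1}\mathbf 1_{\{\tau<t\}}\big]\Big)
\le e^{r_n(t-s)}\big(f(t)+Ke^{-(1-p_1/p)n}\big).
\]
Lemma \ref{lem:osgood} shows that $D\le0$. The local martingale $\xi X$ is thus bounded below by the martingale $\xi V$, so it is a supermartingale.

(2) In the model of Section \ref{sec:model}, take
\[
\lambda=1,\qquad\rho=-1,\qquad J=\R,\qquad Y_0=0,\qquad\Theta(y)=\vartheta(y^+),\qquad b=-\Theta^2 .
\]
The coefficients of \eqref{eq:Y} are locally Lipschitz and are constant on $(-\infty,0]$, and $e^{2Y}$ is a nonnegative local martingale. Hence the strong solution does not explode, and $\p(\sup_tY_t>u)\le e^{-2u}$. This gives \eqref{eq:tail}.

Assumption \ref{a:factor} holds with $\ell=1$, and $\mathcal I<\infty$. By \eqref{eq:closed}, $p_*(0)=\infty$. Theorem \ref{thm:doubling}(1) provides the doubling strategies.

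It remains to show that $\E\xi_T=1$. Let $\tau_n$ be the first time that $Y=n$, and let $\mathbb Q_n$ have density $\xi_{\tau_n\wedge T}$. This is a probability measure because $\theta$ is bounded up to $\tau_n$. Since $\dd Y=-\theta(\dd W+\theta\dd t)$, the process $Y$ stopped at $\tau_n$ is a $\mathbb Q_n$-martingale.

The function $\psi(y)=1+y+(y^-)^2$ is positive, and $\frac12\Theta^2\psi''\le\vartheta(0)^2$ a.e. It\^o's formula gives $(1+n)\,\mathbb Q_n(\tau_n\le T)\le1+\vartheta(0)^2T$. Therefore $\E\xi_T\ge\mathbb Q_n(\tau_n>T)\to1$. \qed

\subsection{Proof of Proposition \ref{prop:three}}

Since $U'(-\infty)=\infty$ and $U'(\infty)=0$, the function $x\mapsto U(x)-yx$ has a maximizer $I(y)$ for each $y>0$. Any such selection is nonincreasing, with $I(0+)=\infty$ and $I(\infty)=-\infty$. It therefore visits each piece of $U$ on an interval of values of $y$. If $\alpha_i>0$, it there equals
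\[
d_i+\tfrac12\big((s_i/y)^{1/\alpha_i}-\beta_i^2(s_i/y)^{-1/\alpha_i}\big)
\]
truncated to the piece. If $\alpha_i=0$, it equals an endpoint unless $y=s_i$. Thus $I$ has finitely many jumps, and away from them the maximizer is unique. There is at least one jump. Otherwise $I$ would be onto, $U$ would have a supporting line at every point, and $U$ would be concave.

As in \citet{LS24}, choose $y^*$ such that $X_T^*=I(y^*\xi_T)$ satisfies $\E[\xi_TX_T^*]=X_0$. With $\hat W_t=W_t+\theta t$, we can write
\[
X_T^*=f(\hat W_T)+\sum_{i=1}^m a_i\mathbf 1_{\{\hat W_T>w_i\}}\quad\text{a.s.},
\]
where $m\ge1$, $a_i>0$, and $f$ is locally Lipschitz with $0\le f'(w)\le Ce^{C|w|}$. Let $\varphi_u$ be the centered normal density with variance $u$. The replicating portfolio is given by
\[
\sigma\pi_t^*=(f'*\varphi_{T-t})(\hat W_t)+\sum_{i=1}^m a_i\,\varphi_{T-t}(\hat W_t-w_i).
\]
The first term has moments of all orders, uniformly in $t$. A Gaussian integral shows that $\E[\varphi_{T-t}(\hat W_t-w_i)^p]$ is asymptotic to a positive multiple of $(T-t)^{(1-p)/2}$ as $t\uparrow T$. Hence $\pi^*\in\V_p$ if and only if $p<3$.

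For $\pi\in\V_p$ we have $\sup_t|X_t|\in L^2$, so $\xi X$ is a martingale. Taking expectations in
\[
U(X_T)\le U(X_T^*)+y^*\xi_T(X_T-X_T^*)
\]
gives $\E U(X_T)\le\E U(X_T^*)$. Equality forces $X_T=X_T^*$, then $X=X^*$, and then $\pi=\pi^*$ a.e.

Finally, $\pi^*\mathbf 1_{[0,t]}\in\V_p$ for every $t<T$, and its terminal wealth is $X_t^*$. As $U$ is continuous with polynomial growth and $\sup_t|X_t^*|$ has all moments, $\E U(X_t^*)\to\E U(X_T^*)$. The value of \eqref{eq:problem} is therefore $\E U(X_T^*)$, and it is attained exactly when $\pi^*\in\V_p$. \qed

\subsection{Proof of Theorem \ref{thm:models}}

Each model has the form $\dd v=m(v)\dd t+\eta v^\nu\dd B$. For the Scott model, $\nu=1$ and $m(v)=O(v\log v)$ as $v\to\infty$. In every row of Table \ref{tab}, $\dd Y/\dd v=\lambda v^{1/2-\nu}/\eta$ and $\Theta^2=\lambda^2v$. It\^o's formula gives \eqref{eq:Y} with
\[
\frac b{\Theta^2}=\frac{m(v)}{\lambda\eta\,v^{\nu+1/2}}+\frac{\eta(1-2\nu)}{4\lambda}\,v^{\nu-3/2},
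\qquad
\mathcal I=\frac1{\lambda\eta}\int_{v_0}^\infty\frac{\dd v}{v^{\nu+1/2}} .
\]
Moreover, $\Theta^2$ is a multiple of a power of $y$ when $\nu<3/2$, and equals $\lambda^2e^{\eta y/\lambda}$ when $\nu=3/2$. This verifies the table and Assumptions \ref{a:factor}--\ref{a:growth}.

Part (1) is Theorem \ref{thm:NA}(b). In part (2), $\ell=\gamma=0$. If $\rho\ge0$, then $p_*(0)=1$ and Theorem \ref{thm:NA}(a) applies. If $\rho<0$, then $p_*(0)=1/(1-\rho^2)$. Theorem \ref{thm:doubling}(1) applies when $p(1-\rho^2)<1$, and Theorem \ref{thm:NA}(c) applies otherwise. In part (3), the discussion after \eqref{eq:closed} shows that the displayed number is $q_*(\gamma)$. Theorems \ref{thm:doubling}(2) and \ref{thm:NA}(a) complete the proof. \qed

\end{document}
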